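# An Elementary Proof of Convergence for Contour Monte Carlo

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Liang's theorem that the log-weights of the contour Monte Carlo algorithm converge almost surely. The assumptions are those of the original theorem: the subregions have positive mass, the gains are deterministic with a divergent sum and summable squares, and the sampling frequencies are unbiased given the current weights. The proof bounds the cube of the error in the sampling probabilities by the tail of a series with finite mean. It uses no martingale theory, stochastic approximation theorem or stability analysis. It also identifies the additive constant in the limit, and covers empty subregions after a common shift of the log-weights.

KEY WORDS: Almost sure convergence; Contour Monte Carlo; Flat histogram; Stochastic approximation.

## 1. INTRODUCTION

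Flat histogram methods, such as the multicanonical[1] and Wang-Landau (WL)[2] algorithms, learn the masses of the subregions of a phase space while sampling from it. Liang[3] studied a variant called contour Monte Carlo (CMC), and derived its almost sure convergence from an extension of Blum's theorem[4]. That derivation and the later approaches known to us all rest on a convergence theorem for supermartingales or for general stochastic approximation schemes. In this paper we prove Liang's theorem by expanding a square and applying a three-line inequality for real sequences. Like Liang, we assume that the sampling frequencies are unbiased.

Section 2 recalls the algorithm. Section 3 describes the result and compares the proof with earlier ones. Section 4 works out an example, which also shows a gap in the original proof. The Appendix contains the formal statement and the complete proof.

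## 2. CONTOUR MONTE CARLO

Let $E_1,\ldots,E_m$ partition the phase space $\mathcal X$. Let $\psi\ge0$ have a finite positive integral, and put $g_i=\int_{E_i}\psi(\boldsymbol x)\,d\boldsymbol x$. Fix desired sampling frequencies $\boldsymbol\pi=(\pi_1,\ldots,\pi_m)$, which are positive and sum to one. The algorithm starts from any fixed vector of log-weights $\theta^{(0)}\in\mathbb R^m$, and iteration $t$ has two steps.

(a) **(Sampling)** Generate $\boldsymbol x_1^{(t)},\ldots,\boldsymbol x_L^{(t)}$ from the density

$$\widehat f^{(t)}(\boldsymbol x)\propto\sum_{i=1}^m\psi(\boldsymbol x)\,e^{-\theta_i^{(t)}}I(\boldsymbol x\in E_i),\tag{1}$$

and let $y_i^{(t)}$ be the fraction of these points that lie in $E_i$.

(b) **(Weight updating)** Set

$$\theta^{(t+1)}=\theta^{(t)}+\delta_t(\boldsymbol y^{(t)}-\boldsymbol\pi).\tag{2}$$

The gains are deterministic and satisfy

$$\delta_t>0,\qquad\sum_{t=0}^\infty\delta_t=\infty,\qquad\sum_{t=0}^\infty\delta_t^2<\infty.\tag{3}$$

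The density (1) gives $E_i$ the probability

$$p_i^{(t)}=\frac{g_ie^{-\theta_i^{(t)}}}{S^{(t)}},\qquad S^{(t)}=\sum_{k=1}^mg_ke^{-\theta_k^{(t)}}.\tag{4}$$

The only property of step (a) that we use is

$$\mathbb E\big[\boldsymbol y^{(t)}\mid\theta^{(t)}\big]=\boldsymbol p^{(t)},\qquad t=0,1,2,\ldots.\tag{5}$$

This is the assumption made in Eqs. (6) and (24) of Ref. [3]. It holds for every $L\ge1$ whenever each sample has density (1) given $\theta^{(t)}$, however strongly the samples are correlated. A finite Markov chain run started out of equilibrium generally satisfies (5) only approximately, and we make no claim about that case.

## 3. CONVERGENCE PROPERTY OF THE ALGORITHM

Assume (3) and (5), and let every $g_i$ be positive. Theorem 1 in the Appendix states that, almost surely,

$$\theta_i^{(t)}\to\theta_i^*:=c+\log g_i-\log\pi_i,\qquad i=1,\ldots,m,\tag{6}$$

where the constant, left unspecified in Ref. [3], is

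$$c=\frac1m\sum_{k=1}^m\big(\theta_k^{(0)}-\log g_k+\log\pi_k\big).\tag{7}$$

The proof has two main steps. First, the series $\sum_t\delta_t\|\boldsymbol p^{(t)}-\boldsymbol\pi\|^2$ has finite mean, where $\|\cdot\|$ is the Euclidean norm. Second, $\boldsymbol p^{(t)}$ moves slowly, so a large error at time $t$ persists long enough to contribute a definite amount to the tail of this series. The tail tends to zero, and hence so does the error.

Liang's proof[3] uses the Lyapunov function $\frac12\|\boldsymbol p-\boldsymbol\pi\|^2$. It computes the gradient and Hessian of this function and checks six conditions for a Blum-type theorem, which is itself proved by supermartingale convergence and two extractions of subsequences. One of the six conditions does not hold, as Section 4 shows. Theorem 1 confirms that the conclusion is nevertheless correct.

Subsequent work[5–8] treats related algorithms with Markov chain sampling, a harder setting than (5). Liang, Liu and Carroll[5] confine the weights to a compact set. Fort *et al.*[6,7] prove recurrence to a compact set and then apply the general theory of Andrieu, Moulines and Priouret[9]. Dai and Liu[8] follow a similar route, and observe that the WL update is stochastic gradient descent for a convex function.

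The shortest earlier route to (6) that we know is to combine this convexity with the standard argument for convex stochastic gradient descent[10,11]. One expands $\|\theta^{(t+1)}-\theta^*\|^2$, conditions on the whole past, and applies the Robbins-Siegmund theorem[12] to show that $\|\theta^{(t)}-\theta^*\|$ converges. A subsequence then identifies the limit as zero. Our proof shares the expansion of the square, which goes back to Robbins and Monro[13]. The simplification lies in the second half, where Lemma 2 replaces the Robbins-Siegmund theorem, the martingale convergence theorem behind it, and the subsequence. No filtration appears, which is why (5) needs to condition only on the current weights.

The principle behind Lemma 2 is not new. The lemma is a discrete relative of Barbălat's lemma in the form given by Tao[14], and Farkas and Wegner[15] prove direct tail estimates of this kind in continuous time. Qualitative versions for sequences are used in optimization by Alber, Iusem and Solodov[16] and by Mairal[17]. Our contribution is to show that, for CMC, the single inequality $|a-b|\le|\log a-\log b|$ on $(0,1]$ supplies both the summability and the slow variation that this principle requires.

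## 4. AN EXAMPLE

The ten-state example of Ref. [3] has $\boldsymbol g=(1,1,2,2,4)$, $\pi_i=1/5$ and $\theta^{(0)}=0$. Under (3) and (5), Eqs. (6) and (7) give $e^{\theta_i^{(t)}}\to16^{-1/5}g_i$ almost surely.

The same example shows why the choice of Lyapunov function matters. The drift of $\frac12\|\boldsymbol p-\boldsymbol\pi\|^2$ computed in Ref. [3] is $-\sigma^2$, where $\sigma^2$ is the variance of the variable taking the value $p_i-\pi_i$ with probability $p_i$. Condition A.4 of that paper requires $\sigma^2$ to be bounded away from zero outside each $\epsilon$-neighborhood of the line of solutions of $\boldsymbol p=\boldsymbol\pi$.

Take $\theta=(-r,0,0,0,0)$ and let $r\to\infty$. The distance to that line tends to infinity, while $p_1=e^r/(e^r+9)\to1$. Therefore

$$\sigma^2\le\sum_ip_i\big[(p_i-\pi_i)-(p_1-\pi_1)\big]^2\le4(1-p_1)\to0,$$

and the condition fails. The quantity that controls the drift in our proof is $\|\boldsymbol p-\boldsymbol\pi\|^2$, which tends to $4/5$ along the same ray.

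## APPENDIX A

We state the theorem in A.1, prove the inequality for sequences in A.2, and prove the theorem in A.3. Empty subregions are treated in A.4.

### A.1. The Convergence Theorem

**Theorem 1.** *Let $g_1,\ldots,g_m\in(0,\infty)$, let $\boldsymbol\pi$ be a probability vector with positive entries, and fix $\theta^{(0)}\in\mathbb R^m$. Let $\{\delta_t\}$ be a deterministic sequence satisfying (3). Let $\theta^{(t)}$ follow (2), where the $\boldsymbol y^{(t)}$ are random probability vectors satisfying (5) and $\boldsymbol p^{(t)}$ is given by (4). Then, with $c$ as in (7),*

$$P\Big\{\lim_{t\to\infty}\theta_i^{(t)}=c+\log g_i-\log\pi_i\ \text{ for }i=1,\ldots,m\Big\}=1.$$

Taking $\boldsymbol y^{(t)}$ to be the frequencies in step (a) gives Theorem 1 of Ref. [3].

### A.2. An Inequality for Slowly Varying Sequences

**Lemma 2.** *Let $\delta_t>0$ with $\sum_t\delta_t=\infty$, and let $e_0,e_1,\ldots$ be real numbers with $|e_{t+1}-e_t|\le2\delta_t$ for all $t$. Then, for every $t$,*

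$$|e_t|^3\le16\sum_{s=t}^\infty\delta_se_s^2.$$

**Proof:** Put $a=|e_t|$, and let $T\ge t$ be the first index with $\delta_t+\cdots+\delta_T\ge a/4$. For $t\le s\le T$ we have $|e_s-e_t|\le2\sum_{r=t}^{s-1}\delta_r\le a/2$, so $|e_s|\ge a/2$. Hence $\sum_{s=t}^T\delta_se_s^2\ge(a/4)(a/2)^2=a^3/16$. □

### A.3. Proof of Theorem 1

**Proof:** Put $\boldsymbol u^{(t)}=\theta^{(t)}-\theta^*$, with $\theta^*$ as in (6), and $\ell_i^{(t)}=\log\pi_i-\log p_i^{(t)}$. The entries of $\boldsymbol u^{(0)}$ sum to zero by (7), and the update (2) preserves this sum. By (4), $\ell_i^{(t)}-u_i^{(t)}=c+\log S^{(t)}$ does not depend on $i$. Therefore

$$u_i^{(t)}=\ell_i^{(t)}-\frac1m\sum_{k=1}^m\ell_k^{(t)}.\tag{8}$$

Since the logarithm has slope at least one on $(0,1]$, we also have

$$\log a-\log b\ge a-b,\qquad0<b\le a\le1.\tag{9}$$

(i) *A series with finite mean.* The entries of $\boldsymbol\pi-\boldsymbol p^{(t)}$ sum to zero, so (8) and (9) give

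$$\boldsymbol u^{(t)}\cdot(\boldsymbol\pi-\boldsymbol p^{(t)})=\sum_{i=1}^m\big(\log\pi_i-\log p_i^{(t)}\big)\big(\pi_i-p_i^{(t)}\big)\ge\|\boldsymbol p^{(t)}-\boldsymbol\pi\|^2.$$

Two probability vectors are at squared distance at most $2$, so (2) gives

$$\|\boldsymbol u^{(t+1)}\|^2\le\|\boldsymbol u^{(t)}\|^2-2\delta_t\,\boldsymbol u^{(t)}\cdot(\boldsymbol\pi-\boldsymbol y^{(t)})+2\delta_t^2.$$

For each $t$, $\boldsymbol u^{(t)}$ is a bounded random vector determined by $\theta^{(t)}$. On taking expectations, (5) therefore lets us replace $\boldsymbol y^{(t)}$ by $\boldsymbol p^{(t)}$, and

$$2\delta_t\,\mathbb E\|\boldsymbol p^{(t)}-\boldsymbol\pi\|^2\le\mathbb E\|\boldsymbol u^{(t)}\|^2-\mathbb E\|\boldsymbol u^{(t+1)}\|^2+2\delta_t^2.\tag{10}$$

Summing over $t$ yields

$$\mathbb E\sum_{t=0}^\infty\delta_t\|\boldsymbol p^{(t)}-\boldsymbol\pi\|^2\le\frac12\|\boldsymbol u^{(0)}\|^2+\sum_{t=0}^\infty\delta_t^2<\infty.$$

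Thus the series on the left is finite almost surely.

(ii) *Its tail bounds the error.* In one step each $\theta_k$ moves by at most $\delta_t$. The numerator and the denominator in (4) then each change by a factor in $[e^{-\delta_t},e^{\delta_t}]$. By (9),

$$\big|p_i^{(t+1)}-p_i^{(t)}\big|\le\big|\log p_i^{(t+1)}-\log p_i^{(t)}\big|\le2\delta_t.$$

Lemma 2, applied to $e_t=p_i^{(t)}-\pi_i$, and step (i) now give

$$\big|p_i^{(t)}-\pi_i\big|^3\le16\sum_{s=t}^\infty\delta_s\|\boldsymbol p^{(s)}-\boldsymbol\pi\|^2\longrightarrow0\qquad\text{almost surely}.$$

Since $\pi_i>0$, it follows that $\ell_i^{(t)}\to0$ for every $i$. By (8), $\boldsymbol u^{(t)}\to0$ almost surely. □

If (5) holds only from some fixed time $t_0$ onward, sum (10) over $t\ge t_0$. The conclusion and the value of $c$ are unchanged.

### A.4. Empty Subregions

**Corollary 3.** *Keep the assumptions of Theorem 1, but allow some, not all, of the $g_i$ to vanish. Put $J=\{i:g_i>0\}$, $\nu=|J|^{-1}\sum_{j\notin J}\pi_j$ and $\Delta_t=\sum_{s<t}\delta_s$. There is a constant $c'$ such that, almost surely,*

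$$\theta_i^{(t)}-\nu\Delta_t\to c'+\log g_i-\log(\pi_i+\nu)\quad(i\in J),\qquad\theta_j^{(t)}\to-\infty\quad(j\notin J).$$

**Proof:** For $j\notin J$, (5) forces $y_j^{(t)}=0$ almost surely, so $\theta_j^{(t)}=\theta_j^{(0)}-\pi_j\Delta_t\to-\infty$. The shifted vector $(\theta_i^{(t)}-\nu\Delta_t)_{i\in J}$ follows (2) with the probability vector $(\pi_i+\nu)_{i\in J}$ in place of $\boldsymbol\pi$. It is a function of $\theta^{(t)}$ and gives the same probabilities (4), so (5) holds for it as well. Theorem 1 applies to this vector. □

This is Eq. (8) of Ref. [3]. The shift by $\nu\Delta_t$ corresponds to the modified update (b′) used there, and does not affect the simulation.

## REFERENCES

1. B. A. Berg and T. Neuhaus, *Phys. Rev. Lett.* **68**:9 (1992).
2. F. Wang and D. P. Landau, *Phys. Rev. Lett.* **86**:2050 (2001).
3. F. Liang, *J. Stat. Phys.* **122**, No. 3 (2006), DOI: 10.1007/s10955-005-8016-8.
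4. J. R. Blum, *Ann. Math. Stat.* **25**:737 (1954).
5. F. Liang, C. Liu, and R. J. Carroll, *J. Amer. Statist. Assoc.* **102**:305 (2007).
6. G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre, and G. Stoltz, *Math. Comp.* **84**:2297 (2015).
7. G. Fort, B. Jourdain, T. Lelièvre, and G. Stoltz, arXiv:1410.2109 (2014).
8. C. Dai and J. S. Liu, arXiv:1907.11985 (2019).
9. C. Andrieu, E. Moulines, and P. Priouret, *SIAM J. Control Optim.* **44**:283 (2005).
10. E. G. Gladyshev, *Theory Probab. Appl.* **10**:275 (1965).
11. L. Bottou, in *On-Line Learning in Neural Networks*, ed. D. Saad, Cambridge: Cambridge University Press (1998).
12. H. Robbins and D. Siegmund, in *Optimizing Methods in Statistics*, ed. J. S. Rustagi, New York: Academic Press, p. 233 (1971).
13. H. Robbins and S. Monro, *Ann. Math. Stat.* **22**:400 (1951).
14. G. Tao, *IEEE Trans. Automat. Control* **42**:698 (1997).
15. B. Farkas and S.-A. Wegner, *Amer. Math. Monthly* **123**:825 (2016); arXiv:1411.1611.
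16. Ya. I. Alber, A. N. Iusem, and M. V. Solodov, *Math. Program.* **81**:23 (1998).
17. J. Mairal, *Adv. Neural Inf. Process. Syst.* **26**:2283 (2013).
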